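# The Expressive Power of Higher-Order Datalog: A Proof with Two Clauses per Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambidis, Nomikos and Rondogiannis (2019) proved that, when input strings are given as ordered databases, $k$-order Datalog captures $(k-1)$-EXPTIME for every $k\ge 1$. Their simulation of Turing machines rests on a library of arithmetic operations on higher-order relations. We give a self-contained proof that does without this library. Each additional order contributes two non-recursive clauses, which run a four-state cellular automaton and thereby turn a clock into an exponentially slower one. A single recursive clause then simulates the machine. The same argument covers all orders, including the first, and inputs of all lengths.

**Keywords:** Datalog, Higher-Order Logic Programming, Descriptive Complexity Theory, Cellular Automata.

## 1 Introduction

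In a language that cannot build new data, the order of its types determines how much it can compute. Jones (2001) established this for read-only functional programs. For logic programming, Charalambidis, Nomikos and Rondogiannis (2019) showed that on ordered databases $k$-order Datalog captures $(k-1)$-EXPTIME. The case $k=1$ is the classical correspondence between Datalog and PTIME (see Dantsin et al. 2001).

The substantial part of such a theorem is the simulation of a Turing machine. The established method, due to Jones, represents large numbers as higher-order bit vectors and programs operations on them. The proof of Charalambidis et al. (2019) needs tests for the first and last number, successor, predecessor, equality, comparison, and a conversion of input positions into higher-order numbers. This takes about twenty clauses per order, and about sixty clause schemes overall on top of the first-order ones. Related encodings of numbers are used for higher-order fixpoint logic (Axelsson et al. 2007) and for cons-free rewriting (Kop and Simonsen 2017). Later work on Higher-Order Datalog (Charalambidis et al. 2025; 2026) shortens the arithmetic, but does so with negation and existential predicate variables, which the language of the original theorem lacks.

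In this paper we prove the original theorem with twelve clause schemes and three finite tables of facts. There are two ideas:

- We replace numbers by *clocks*, which can only be started, advanced, and asked whether they ring. The outputs of one clock form the initial row of a cellular automaton, and the leftmost cell of the automaton gives the outputs of the next clock. The automaton is a binary counter whose carries travel one cell per step, so advancing a clock needs no loop over digits. A clock can be advanced forever, so there are no ranges to check.

- We index the computation table of the machine so that both indices move only forward during the recursion. The head is part of the table and the input is read in passing. Consequently no index is ever decremented, converted, or compared with another.

Several ingredients are borrowed. Indexing the tables of one order by objects of the previous order is the idea of Jones (2001). The lexicographic successor on tuples and the computation table are textbook tools (Dantsin et al. 2001; Papadimitriou 1994). Counters with delayed carries, and their description by moving chips, are folklore; Buchholz and Kutrib (1998) study one-way cellular automata as timing devices. Slanting a table so that information flows one way is standard for such automata (Bucher and Culik 1984; Choffrut and Culik 1984), and Grandjean and Grente (2019) relate them to Horn formulas. Our contribution is the two-clause passage from one order to the next, together with a simulation for which such weak clocks suffice. For the upper bound we use the same bottom-up evaluation as Charalambidis et al. (2019), with a shorter analysis.

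Section 2 recalls the language and Section 3 states the theorem. Section 4 gives the simulation, and Section 5 mentions further questions. Appendix A proves the upper bound.

## 2 Higher-Order Datalog

We use the language and the semantics of Charalambidis et al. (2019) unchanged.

### 2.1 The Syntax

The base types are $\iota$ (individuals) and $o$ (truth values). *Predicate types* $\pi$ and *argument types* $\rho$ are given by
$$\pi ::= o \mid \rho\to\pi, \qquad \rho ::= \iota \mid \rho\to\pi .$$
The base types have *order* $0$. For $r\geq 1$, the order of $\rho_1\to\cdots\to\rho_r\to o$ is one more than the largest order of a $\rho_i$.

*Terms* are built from typed constants and variables by application, which may be partial. An *atom* is a term of type $o$, or an equation $E_1\approx E_2$ between terms of type $\iota$.

**Definition 1.** A *clause* has the form $\mathtt p\ V_1\cdots V_r\leftarrow E_1,\dots,E_l$. Here $\mathtt p$ is a predicate constant, the head and the $E_i$ are atoms, the $V_i$ are distinct variables, and every other variable of the clause has type $\iota$. A *program* is a finite set of clauses. It belongs to *$k$-order Datalog* if its predicate constants have order at most $k$ and its variables have order at most $k-1$.

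We allow individual constants and repeated individual variables in heads, as abbreviations for equations in the body.

### 2.2 The Semantics

Fix a program $\mathsf P$. Every type denotes a finite poset:

- $[\![\iota]\!]$ is the set of individual constants of $\mathsf P$, ordered by equality;
- $[\![o]\!]$ is $\{\mathit{false}<\mathit{true}\}$;
- $[\![\rho\to\pi]\!]$ is the set of monotonic functions from $[\![\rho]\!]$ to $[\![\pi]\!]$, ordered pointwise.

An *interpretation* assigns an element of $[\![\pi]\!]$ to each predicate constant of type $\pi$. Individual constants denote themselves, and application and $\approx$ have their usual meaning.

Given an interpretation $I$, the interpretation $T_{\mathsf P}(I)$ makes $\mathtt p$ true of $e_1,\dots,e_r$ if and only if the body of some clause for $\mathtt p$ is true in $I$, when the head variables take the values $e_1,\dots,e_r$ and the other variables take suitable values. Application is monotonic in both the function and the argument, so $T_{\mathsf P}$ is a well-defined monotonic operator. Iterating it from the everywhere false interpretation reaches its least fixpoint, which is the *minimum Herbrand model* of $\mathsf P$ (Wadge 1991; Charalambidis et al. 2013).

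Section 4 uses only that this model is a fixpoint: *a predicate holds of given arguments exactly when the body of one of its clauses can be satisfied for them.*

## 3 Languages, Programs, and Complexity Classes

A string $w=w_1\cdots w_n$ over $\{\mathtt a,\mathtt b\}$ is given to a program as the ordered database $\mathcal D_w$:

```
input 0 w_1 1.    input 1 w_2 2.    ...    input n-1 w_n end.
```

For the empty string, $\mathcal D_w$ is the single fact `input 0 empty end`. We call $0,\dots,n-1,\mathtt{end}$, in this order, the *positions*; for $n=0$ they are $0$ and $\mathtt{end}$. Their number is
$$m=\max(n,1)+1\ \ge 2 .$$
Each position other than $\mathtt{end}$ is the first argument of exactly one fact, whose third argument is the next position.

**Definition 2.** A program $\mathsf P$ *decides* the language of all $w$ for which the proposition `accept` is true in the minimum Herbrand model of $\mathsf P\cup\mathcal D_w$. A set of programs *captures* the class of languages decided by its members.

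Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. Call a function of $n$ *$j$-exponential* if it is bounded by $\exp_j(p(n))$ for some polynomial $p$. These functions are closed under sums and products, and $2^{F}$ is $(j+1)$-exponential whenever $F$ is $j$-exponential. The class $j$-EXPTIME consists of the languages decidable in deterministic $j$-exponential time. In particular, $0$-EXPTIME is PTIME.

**Theorem 1** (Charalambidis et al. 2019). *With inputs encoded as above, $k$-order Datalog captures $(k-1)$-EXPTIME for every $k\ge1$.*

## 4 Higher-Order Datalog and Exponential-Time Turing Machines

Fix $k\ge1$. Theorem 1 is the conjunction of the following two lemmas.

**Lemma 1.** *Every language decided by a $k$-order Datalog program belongs to $(k-1)$-EXPTIME.*

**Lemma 2.** *Every language in $(k-1)$-EXPTIME is decided by a $k$-order Datalog program.*

Lemma 1 is proved in Appendix A. The rest of this section proves Lemma 2.

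Let $L$ be in $(k-1)$-EXPTIME. Choose a deterministic machine $M$ for $L$ with one two-way infinite tape. It starts on the blank square $0$, with $w$ in squares $1,\dots,n$. When it has the answer, it returns to square $0$, erases it, and stays there forever in its unique accepting or rejecting state. These standard conventions cost only a polynomial slowdown, so $M$ finishes within $\exp_{k-1}(p(n))$ steps for some polynomial $p$. Since $m\geq\max(2,n+1)$, we can fix $d\ge1$ such that $p(n)\le m^d-1$ for all $n$.

We construct a program $\mathsf P$ that depends only on $k$, $d$ and $M$. Truth always refers to the minimum model of $\mathsf P\cup\mathcal D_w$, for an arbitrary fixed $w$.

The program has *levels* $j=0,\dots,k-1$. Let $\rho_0$ stand for $d$ consecutive arguments of type $\iota$, so that a variable of type $\rho_0$ is a tuple of $d$ individual variables. Put
$$\rho_{j+1}=\rho_j\to\iota\to o .$$
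Thus $\rho_j$ has order $j$. For each level we shall define:

- an infinite sequence $s_j(0),s_j(1),\dots$ of elements of $[\![\rho_j]\!]$, not necessarily distinct;
- a ground term $\mathtt z_j$ whose value is $s_j(0)$;
- a notation $\mathtt X^+$, for use in clause bodies, whose value is $s_j(x+1)$ whenever $\mathtt X$ has the value $s_j(x)$;
- a predicate $\mathtt{clock}_j$ of type $\rho_{j+1}$.

**Definition 3.** A relation $R\in[\![\rho_{j+1}]\!]$ *stores* the sequence of constants $u(0),u(1),\dots$ if, for every $x\in\mathbb N$ and every constant $v$,
$$R\ s_j(x)\ v\ \text{ is true}\iff v=u(x).$$
An *alarm sequence with delay $N$* is an infinite sequence over the constants $0$ and $\star$ whose first $\star$ has index $N$.

The aim is to make $\mathtt{clock}_j$ store an alarm sequence with delay at least $\exp_j(m^d-1)$.

### 4.1 The First-Order Clock

Let $s_0$ list the $d$-tuples of positions in lexicographic order and then repeat the last tuple forever. Put $\mathtt z_0=\langle0\ \cdots\ 0\rangle$, where the angle brackets merely group $d$ arguments. Scheme (1) below has one instance for each $i=1,\dots,d$, and in (3) the variables `X` and `Y` have type $\rho_0$.

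```
(1)  tick ⟨X_1 … X_{i-1} I end … end⟩ 0 ⟨X_1 … X_{i-1} J 0 … 0⟩  ←  (input I S J).
(2)  tick ⟨end … end⟩ ⋆ ⟨end … end⟩.
(3)  clock_0 X V  ←  (tick X V Y).
```

If $x<m^d-1$, the only `tick` clause that applies to $s_0(x)$ is the instance of (1) for its last coordinate different from `end`. It yields the output $0$ and the tuple $s_0(x+1)$, and nothing else. If $x\ge m^d-1$, only (2) applies, and it yields $\star$ and $s_0(x+1)$. Hence $\mathtt{clock}_0$ stores an alarm sequence with delay $m^d-1$.

At this level $\mathtt X^+$ stands for a fresh tuple of variables `Y`, and its use adds the atom `(tick X B Y)` to the body, with `B` fresh. When `X` is $s_0(x)$, this atom is satisfiable and forces `Y` to be $s_0(x+1)$, as required.

### 4.2 Raising the Order

Consider a row of cells $0,1,2,\dots$. Each cell either holds $0$, $1$ or $2$ chips, or is a *source*, written $\star$. A cell *fires* when it holds two chips or is a source. In one step, every firing cell gives up its chips, if it has any, and sends a single chip to its left neighbour. Sources never change.

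Formally, let $f(0)=f(1)=0$ and $f(2)=f(\star)=1$, and define
$$
g(\alpha,\beta)=\begin{cases}\star&\text{if }\alpha=\star,\\ \alpha-2f(\alpha)+f(\beta)&\text{otherwise,}\end{cases}
\qquad
h(\alpha)=\begin{cases}\star&\text{if }f(\alpha)=1,\\ 0&\text{otherwise.}\end{cases}
$$
An initial row $u_0$ evolves by
$$u_{t+1}(x)=g\big(u_t(x),u_t(x+1)\big).$$
Its *trace* is the sequence $t\mapsto h(u_t(0))$, which records when cell $0$ fires.

**Example 1.** If $u_0$ is an alarm sequence with delay $2$, its first three cells evolve as
$$00\star,\quad 01\star,\quad 02\star,\quad 11\star,\quad 12\star,\quad 21\star,\quad\dots$$
so its trace has delay $5$.

**Lemma 3.** *The trace of an alarm sequence with delay $N\ge1$ is an alarm sequence with delay at least $2^N$.*

*Proof.* Cell $N$ is always a source, and each cell $x<N$ always holds at most two chips. Give a chip in cell $x<N$ the weight $2^{N-1-x}$, and ignore the cells beyond $N$. The total weight starts at $0$ and is always less than $2^{N+1}$.

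At each step the source adds weight $1$. The firing of a cell $x$ with $0<x<N$ replaces two chips by one of twice the weight. So, if cell $0$ has not fired before time $t$, the total weight at time $t$ is exactly $t$. The weight is bounded, hence cell $0$ eventually fires. At the first time $t$ that it does, it holds two chips of weight $2^{N-1}$, and therefore $t\ge2^N$. ∎

We add to $\mathsf P$ the facts $\mathtt{step}\ \alpha\ \beta\ g(\alpha,\beta)$ and $\mathtt{signal}\ \alpha\ h(\alpha)$ for all $\alpha,\beta\in\{0,1,2,\star\}$. It does no harm that $0$, $1$ and $2$ may also name positions. For $0\le j<k-1$, level $j+1$ consists of two clauses, in which `R` has type $\rho_{j+1}$ and `X` has type $\rho_j$:

```
(4)  next_{j+1} R X V  ←  (R X U), (R X⁺ W), (step U W V).
(5)  clock_{j+1} R V   ←  (R z_j U), (signal U V).
```

The starting point of the new level is the previous clock itself, and advancing is a partial application:
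$$\mathtt z_{j+1}=\mathtt{clock}_j,\qquad \mathtt R^+=(\mathtt{next}_{j+1}\ \mathtt R).$$
Accordingly, we define $s_{j+1}(t)$ as the result of applying $\mathtt{next}_{j+1}$ to $\mathtt{clock}_j$ exactly $t$ times.

**Lemma 4.** *For $0\le j\le k-1$, the predicate $\mathtt{clock}_j$ stores an alarm sequence with delay at least $\exp_j(m^d-1)$.*

*Proof.* Subsection 4.1 settles $j=0$. Let $j<k-1$, and suppose that $\mathtt{clock}_j$ stores such a sequence $u_0$. Its delay is at least $1$, because $m\ge 2$.

We claim that $s_{j+1}(t)$ stores the row $u_t$ for every $t$. For $t=0$ this is the hypothesis. Assume it for $t$, and consider (4) with $\mathtt R=s_{j+1}(t)$ and $\mathtt X=s_j(x)$. The body holds exactly when $\mathtt U=u_t(x)$, $\mathtt W=u_t(x+1)$ and $\mathtt V=u_{t+1}(x)$. So $s_{j+1}(t+1)$ stores $u_{t+1}$, which proves the claim.

Now the body of (5), with $\mathtt R=s_{j+1}(t)$, holds exactly when $\mathtt U=u_t(0)$ and $\mathtt V=h(u_t(0))$. Thus $\mathtt{clock}_{j+1}$ stores the trace of $u_0$, and Lemma 3 completes the induction. ∎

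### 4.3 Simulating the Turing Machine

From now on only level $k-1$ is used, and we drop the subscript from $s$, `z` and `clock`. Let $N$ be the delay of this clock. By Lemma 4, $M$ has finished after $N$ steps.

Let $c_t(y)$ be the *content* of square $y\in\mathbb Z$ at time $t$: its tape symbol, paired with the state of $M$ if the head is there. Contents form a finite set $\Gamma$. The head moves at most one square per step, so there is a function $\delta:\Gamma^3\to\Gamma$, depending only on $M$, such that
$$c_{t+1}(y)=\delta\big(c_t(y-1),\,c_t(y),\,c_t(y+1)\big).$$

We regard the elements of $\Gamma$ as individual constants. The blank is named `empty`, the blank paired with the initial state is named `start`, and the blank paired with the accepting state is named `yes`. Then
$$w\in L\iff c_N(0)=\mathtt{yes}.$$
We add to $\mathsf P$ the facts $\mathtt{rule}\ \alpha\ \beta\ \gamma\ \delta(\alpha,\beta,\gamma)$ for all $\alpha,\beta,\gamma\in\Gamma$.

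The initial tape is scanned rightwards from square $-N$. The scan produces blanks until the clock rings, then `start`, then the input, and then blanks again. It keeps a *pointer*, which is either a position or the new constant `wait`. In the following clauses the last three arguments are the current pointer, the content produced, and the next pointer. The variable `X`, like `T` further below, has type $\rho_{k-1}$.

```
(6)  read X wait empty wait  ←  (clock X 0).
(7)  read X wait start 0     ←  (clock X ⋆).
(8)  read X I S J            ←  (input I S J).
(9)  read X end empty end.
```

Let $q_0=\dots=q_N=\mathtt{wait}$, and let $q_{N+1},q_{N+2},\dots$ list the positions in order and then repeat $\mathtt{end}$ forever.

**Lemma 5.** *For every $x\in\mathbb N$, the atom $\mathtt{read}\ s(x)\ q_x\ v\ q$ is true if and only if $v=c_0(x-N)$ and $q=q_{x+1}$.*

*Proof.* In each of the following cases exactly one clause applies, and it determines $v$ and $q$.

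- If $x<N$, clause (6) gives `empty` and `wait`.
- If $x=N$, clause (7) gives `start` and $0$.
- If $q_x$ is a position other than `end`, then $q_x=x-N-1$. Clause (8) gives $w_{x-N}$ (or `empty`, if $n=0$) and the next position.
- If $q_x=\mathtt{end}$, then $x-N>n$, and clause (9) gives `empty` and `end`.

In every case these values are $c_0(x-N)$ and $q_{x+1}$. ∎

It remains to compute $c_N(0)$. We let the pair $(t,x)$ refer to square $x-t$ at time $N-t$. In these slanted coordinates, entry $(t,x)$ depends on the entries $(t+1,x)$, $(t+1,x+1)$ and $(t+1,x+2)$, so neither index ever decreases. The recursion starts at $(0,0)$ and stops when the clock rings at $t=N$.

```
(10) cell T X I V  ←  (clock T ⋆), (read X I V J).
(11) cell T X I V  ←  (clock T 0), (read X I S1 J), (read X⁺ J S2 K),
                      (cell T⁺ X I U0), (cell T⁺ X⁺ J U1), (cell T⁺ X⁺⁺ K U2),
                      (rule U0 U1 U2 V).
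(12) accept        ←  (cell z z wait yes).
```

**Lemma 6.** *For $0\le t\le N$ and $x\in\mathbb N$, the atom $\mathtt{cell}\ s(t)\ s(x)\ q_x\ v$ is true if and only if $v=c_{N-t}(x-t)$.*

*Proof.* We use downward induction on $t$. For $t=N$ only (10) applies, and the statement follows from Lemma 5.

For $t<N$ only (11) applies. By Lemma 5, its two `read` atoms are satisfiable and force $\mathtt J=q_{x+1}$ and $\mathtt K=q_{x+2}$. By the induction hypothesis, its three `cell` atoms then hold exactly when `U0`, `U1` and `U2` are the contents of squares $x-t-1$, $x-t$ and $x-t+1$ at time $N-t-1$. For these values the `rule` atom holds exactly when $\mathtt V=c_{N-t}(x-t)$. ∎

*Proof of Lemma 2.* Let $\mathsf P$ consist of (1)–(12) and the facts for `step`, `signal` and `rule`. Every predicate variable of a clause occurs exactly once in its head, so $\mathsf P$ satisfies Definition 1. Every variable, and every argument of a predicate constant, has type $\iota$ or $\rho_j$ with $j\le k-1$. Hence $\mathsf P$ is a $k$-order program. By (12) and Lemma 6 with $t=x=0$, `accept` is true if and only if $c_N(0)=\mathtt{yes}$, that is, if and only if $w\in L$. ∎

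**Remark.** Clause (11) is the only source of recursion in $\mathsf P$, direct or mutual. Together with Lemma 1, this shows that every language decided by a $k$-order Datalog program is also decided by one with a single recursive clause.

## 5 Future Work

The clocks of Section 4 use neither negation nor recursion, so they can be defined in very restricted fragments of the language, provided that the input is ordered. The simulation is less portable, because clause (11) makes three recursive calls. It would be interesting to know whether the same clocks also shorten the characterizations of space classes by tail-recursive functional programs (Jones 2001) and by linear higher-order logic programs (Charalambidis et al. 2026).

## Appendix A: Proof of Lemma 1

Fix a $k$-order program $\mathsf P$, and let $w$ have length $n$. We compute the minimum model of $\mathsf P\cup\mathcal D_w$ bottom-up.

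Represent an element of $[\![\rho_1\to\cdots\to\rho_r\to o]\!]$, for arbitrary argument types $\rho_i$, by its truth table. The table has one bit for each tuple in $[\![\rho_1]\!]\times\cdots\times[\![\rho_r]\!]$. The tables that arise are exactly those that are monotonic for the componentwise order on tuples, and two elements are compared by comparing their tables bit by bit.

*Listing the domains.* For a fixed argument type $\rho$ of order $j$, the set $[\![\rho]\!]$ can be listed in $j$-exponential time. We show this by induction on $\rho$. For $\iota$ there are $O(n+1)$ constants to list. For $\rho=\rho_1\to\cdots\to\rho_r\to o$, each $[\![\rho_i]\!]$ can be listed in $(j-1)$-exponential time. A table therefore has $(j-1)$-exponentially many bits, and there are $j$-exponentially many tables. We generate them all and keep the monotonic ones, testing each by inspecting all pairs of tuples.

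*One iteration.* In $\mathsf P\cup\mathcal D_w$, all variables and all arguments have order at most $k-1$. So the domains we need can be listed in $(k-1)$-exponential time, and an interpretation consists of a $(k-1)$-exponential number $B$ of bits.

To apply $T_{\mathsf P\cup\mathcal D_w}$, we evaluate each of the $O(n+1)$ clause bodies under every assignment to the variables of its clause. The number of variables in a clause is bounded independently of $w$, so there are $(k-1)$-exponentially many assignments. Each evaluation consists of a bounded number of equality tests and applications. An application locates its argument in a list and extracts the corresponding subtable, in time polynomial in the sizes of the lists and tables. One iteration thus takes $(k-1)$-exponential time.

*The number of iterations.* Starting from the everywhere false interpretation, the iterates increase. Until the fixpoint is reached, each iteration sets at least one new bit, so $B+1$ iterations suffice. The total time is $(k-1)$-exponential, and the answer is the bit of `accept`. ∎
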